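# SQUARE-ROOT SIMILARITY SKETCHES FOR VIRAL MARKETING IN DATA STREAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Viral marketing from a stream of ratings is usually done in two steps: estimate the influence probabilities from per-user sketches, then choose the seed users. Estimating even one probability to accuracy ε needs sketches of size Ω(1/ε²). We show that on networks of bounded degree, choosing the seeds needs only the square root of this, up to logarithmic factors. The seeds are (1−1/e−γ)-optimal up to an ε-perturbation of the probabilities, and the network may be disclosed after the stream. We assume ideal hash functions and no deletions.

For m users, sufficiently many items and a degree bound 3 ≤ Δ ≤ min{m, 1/ε}, the optimal sketch size is

- Θ̃(Δ·min{1/ε, mΔ}) for time-constrained cosine similarity, with ε measured on the probabilities;
- Θ̃(min{1/ε, √(mΔ)}) for time-constrained Jaccard similarity, with ε measured on their square roots.

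Both bounds include ε = 0. Sketches that treat all users alike, such as min-wise hashing and AMS, need quadratically more space at bounded degree, however they are decoded.

## FIELD

This paper concerns the memory needed to select influential users when influence is measured by weighted, time-constrained similarity in a stream of ratings.

## BACKGROUND

A campaign on a rating network must decide which users to approach first. The evidence for this decision is a log of user activity that may be too large to keep.

Kempe et al. (D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. KDD 2003) obtained a (1−1/e−γ)-approximation in the independent cascade model with known probabilities. Goyal et al. (A. Goyal, F. Bonchi, L. Lakshmanan. Learning influence probabilities in social networks. WSDM 2010) derived such probabilities from similarities between users. Kutzkov et al. (K. Kutzkov, A. Bifet, F. Bonchi, A. Gionis. STRIP: stream learning of influence probabilities. KDD 2013) estimated the time-constrained Jaccard similarity by min-wise hashing.

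Our starting point is the work of Ahmed et al. (M. Ahmed, K. Kutzkov, S. Nikitaki. US Patent 10,713,579, 2020), which extends STRIP to weighted measures. Their method sketches each user, attaches estimated probabilities to the links after the stream, and then maximizes influence. Their analysis covers single pairs of users and gives no guarantee for the seeds.

The single-pair problem is now well understood. Daliri et al. (M. Daliri, J. Freire, C. Musco, A. Santos, H. Zhang. Sampling methods for inner product sketching. arXiv:2309.16157) handle arbitrary weights with O(1/ε²) coordinated samples. The quadratic dependence is necessary (D. Woodruff. Optimal space lower bounds for all frequency moments. SODA 2004; R. Pagh, M. Stöckel, D. Woodruff. Is min-wise hashing optimal for summarizing set intersection? PODS 2014).

Seed selection from independent samples of the links is also well understood. Borgs et al. (C. Borgs, M. Brautbar, J. Chayes, B. Lucier. Maximizing social influence in nearly optimal time. SODA 2014) use reverse searches. Sadeh et al. (G. Sadeh, E. Cohen, H. Kaplan. Sample complexity bounds for influence maximization. arXiv:1907.13301) note that these need Õ(k) samples per link for k seeds. Seddighin (arXiv:2609.36236) and Zhang (arXiv:2609.23604) removed the factor k from the running time.

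These two lines of work do not combine directly. Shared hash functions make two sketches comparable, but they can also make the errors on all links move together, and a cascade can amplify a common error. To our knowledge, the memory needed for the whole task has not been determined before.

## SUMMARY

We do not estimate the probabilities. For each link we extract a few *coins* from the two sketches. The coins have nearly the right bias and are independent across the whole network. This is achieved by coordinating the sketches only partly.

Put λ = min{1/ε, mΔ} for cosine similarity and λ = min{1/ε, √(mΔ)} for Jaccard similarity.

**TABLE 1.** Bits per user. The lower bounds hold for every constant approximation ratio. They assume 3 ≤ Δ ≤ min{m, 1/ε}, at least λ³ items, and λ above a constant.

| Measure | Sketches treating all users alike | New sketches | Lower bound for all per-user sketches |
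|---|---|---|---|
| Cosine | Θ̃(λ²) | Õ(Δλ) | Ω(Δλ) |
| Jaccard | Θ̃(λ²) | Õ(Δ+λ) | Ω(λ) |

For cosine similarity the lower bound holds for every one-pass algorithm, as Ω(mΔλ) bits in total. The cosine sketch multiplies a shared hash value by a private one. The Jaccard sketch rests on a coupling that extracts independent random links from a random set of users. Its optimality follows from a lower bound for set disjointness along a hidden matching.

## BRIEF DESCRIPTION OF THE DRAWINGS

FIG. 1 gives the two update rules.

```
CosineUpdate(u, i, u_i, t)
  norm[u] += u_i^2;  add the record to H[u]
  keep in H[u] only the records (j, u_j, t') with
      h(j)                   <= N * u_j^2 / norm[u]   and
      h(j) * min_a g[u,a](j) <= s * u_j^2 / norm[u]

JaccardUpdate(u, i, u_i, t)
  for each index j to which u subscribes, and l = 1..u_i
      if h_j(i,l) is the least value of h_j seen by u
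          H[u,j] = (l, record)
```

FIG. 2 shows the network used in the lower bounds.

```
                 +--> A ==bridge==> B --> in-tree --> audience
source out-tree -+          ... T copies ...
                 +--> A ==bridge==> B --> in-tree --> audience

decoy out-tree (a separate component)
```

## DETAILED DESCRIPTION

There is a set $U$ of $m$ users and a set $I$ of $n$ items. The stream consists of records $(u,i,u_i,t_{ui})$ with a rating $u_i>0$ and a timestamp. Records have $O(\log(mn))$ bits, arrive in any order and are never deleted. Each pair $(u,i)$ occurs at most once, and $u_i=0$ if it does not occur.

A constraint $\Omega_{uv}(i)\in\{0,1\}$ is any efficiently computable function of the two records for item $i$. The main example is the indicator of $0\le t_{vi}-t_{ui}\le\tau$. We consider the measures

$$
\cos_\Omega(u,v)=\frac{\sum_i u_iv_i\,\Omega_{uv}(i)}{\|u\|\,\|v\|},\qquad
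J_\Omega(u,v)=\frac{\sum_i\min(u_i,v_i)\,\Omega_{uv}(i)}{\sum_i\max(u_i,v_i)} .
$$

Both are 0 if a user has no records. For $J_\Omega$ the ratings are integers, and binary ratings give the measure of STRIP.

The network $G=(U,E)$ is directed, and each user meets at most $\Delta$ arcs. The network, the constraint and the budget $k\le m$ are fixed independently of the algorithm's randomness, but are disclosed only after the stream. An arc $e=(u,v)$ has probability $p_e=\cos_\Omega(u,v)$ or $p_e=J_\Omega(u,v)$, and arcs are *live* independently with these probabilities. The spread $\sigma_p(S)$ is the expected number of users reachable from $S$ along live arcs. It is monotone in $p$. Write $\mathrm{OPT}_k(p)=\max_{|S|\le k}\sigma_p(S)$.

For $\varepsilon\in[0,1]$ define $p^\pm$ by

$$
p_e^\pm=p_e\pm\varepsilon\quad\text{(cosine)},\qquad \sqrt{p_e^\pm}=\sqrt{p_e}\pm\varepsilon\quad\text{(Jaccard)},
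$$

with the right sides truncated to $[0,1]$. These are the accuracies that conventional sketches of size $\tilde O(1/\varepsilon^2)$ deliver. The second implies additive accuracy $2\varepsilon$. A set $S$ with $|S|\le k$ is an **$(\alpha,\varepsilon)$-solution** if

$$\sigma_{p^+}(S)\ge\alpha\,\mathrm{OPT}_k(p^-).$$

For $\varepsilon=0$ this is an ordinary $\alpha$-approximation. An $\alpha$-approximation for any $p'$ with $p^-\le p'\le p^+$ is an $(\alpha,\varepsilon)$-solution.

Space means the memory used while the stream is read. Hash functions are fully random and are not charged, in both the upper and the lower bounds. A **per-user sketch** depends only on the hash functions and on one user's identity and records. It is **uniform** if it does not depend on the identity. AMS, STRIP and the sketches of Ahmed et al. and Daliri et al. are all uniform.

Throughout, $\gamma\in(0,1/2)$ is a constant, $C$ is a sufficiently large constant, and $\lambda$ is as in the Summary. The notation $\tilde O$ hides powers of $\log(mn)$. "With high probability" (whp) means with failure probability at most $(mn)^{-c}$, for any desired constant $c$.

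### Seed Selection from Coins

The first lemma is a tool. It uses the reverse searches of Borgs et al. and Zhang's idea of stopping them at random reserved seeds. We include a proof because we need a bound for each arc separately.

**Lemma 1.** *There is $K=O(\gamma^{-3}\log^3(mn))$ with the following property. Given $K$ coins of unknown bias $p'_e$ for each arc $e$, all independent, a polynomial-time algorithm finds whp a set $S$ with $|S|\le k$ and $\sigma_{p'}(S)\ge(1-1/e-\gamma)\mathrm{OPT}_k(p')$.*

*Proof.* Write $\sigma$ and $\mathrm{OPT}$ for the quantities under $p'$. We analyze the algorithm with unlimited coins and then count those used.

A *search* picks a uniform root and runs breadth-first search against the direction of the arcs. On visiting $v$, it halts if $v$ lies in a stop set $B$. Otherwise it *expands* $v$, spending a fresh coin on each arc into $v$. An unstopped search visits exactly the users that reach the root, so

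$$m\Pr[\text{the search visits }B\cup S]=\sigma(B\cup S).\tag{1}$$

Define the *load* $\ell_B(v)=m\Pr[\text{the search expands }v]$. It can only decrease as $B$ grows. If $b<k$ and $v_0,\dots,v_b$ are independent uniform draws from any set of users, then

$$\mathbb E\,\ell_{B\cup\{v_1,\dots,v_b\}}(v_0)\le \mathrm{OPT}/(b+1).\tag{2}$$

Indeed, $v_0$ is expanded only if the unstopped search visits it strictly before the other draws. The $b+1$ events of this form are disjoint and equally likely. Their union has probability at most $\mathrm{OPT}/m$ by (1).

Put $L=\lceil C\log(mn)\rceil$, $r=L\lceil\log_2m\rceil$ and $b=\lfloor\gamma k/r\rfloor$. Start with $B=\emptyset$ and $\beta=m$. While $\beta>1$, run a phase. A phase sets $H=U$ and repeats the following round until $H$ is empty, at most $L$ times:

1. Add $b$ uniform draws from $H$ to $B$.
2. Run $\lceil Lm/\beta\rceil$ searches.
3. Remove from $H$ all users whose empirical load is at most $\beta/4$.

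If $H$ becomes empty, halve $\beta$. Otherwise leave the loop. There are at most $r$ rounds in total, so $|B|\le\gamma k$.

By Chernoff bounds, whp every round removes all users of load at most $\beta/8$ and none of load above $\beta/2$. Hence all loads are always at most $\beta$. Suppose $\beta\ge16\,\mathrm{OPT}/(b+1)$. Then (2) and Markov's inequality show that each round halves $|H|$ in expectation, so whp the phase empties $H$. Since also $\mathrm{OPT}\ge b+1$, the loop ends with

$$\beta\le16\,\mathrm{OPT}/(b+1)\le16r\,\mathrm{OPT}/(\gamma k).$$

Now run $\lceil Lrm/(\gamma^3\beta)\rceil\ge Lmk/(16\gamma^2\mathrm{OPT})$ further searches. For $|S|\le k$ we have $\sigma(B\cup S)\le2\,\mathrm{OPT}$. So the empirical version of (1) errs by more than $\gamma\,\mathrm{OPT}$ with probability $e^{-\Omega(Lk)}$, and whp it is accurate for all such $S$.

The empirical function is a coverage function. Thus $k-|B|$ greedy steps starting from $B$ attain a fraction $1-e^{-(1-\gamma)}$ of its maximum over $|S|\le k$. The resulting ratio is $1-1/e-O(\gamma)$.

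Because the loads are at most $\beta$, whp each user is expanded $O(L)$ times per round and $O(Lr/\gamma^3)$ times at the end. Rescaling $\gamma$ completes the proof. ∎

We fix this $K$ and may assume $K\ge C\log(mn)$.

### Cosine Similarity

The sketch is threshold sampling, as in Daliri et al., with one additional test. Shared and private sampling have been combined before to estimate a single count (Y. Chen, K. Yi. Two-level sampling for join size estimation. SIGMOD 2017; R. Jayaram, J. Kallaugher. An optimal algorithm for triangle counting in the stream. arXiv:2105.01785). Splitting a quantity into nonnegative dyadic increments follows Cohen and Kaplan (What you can do with coordinated samples. arXiv:1206.5637).

**Theorem 1.** *For $\cos_\Omega$ and any $\varepsilon\in[0,1]$, there is a one-pass per-user sketch of size $\tilde O(\Delta\lambda)$ from which a $(1-1/e-\gamma,\varepsilon)$-solution is computed whp in polynomial time. A uniform sketch of size $\tilde O(\lambda^2)$ also suffices.*

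*Proof.* Assume first that $\varepsilon\ge\gamma/(m\Delta)$. Let $R$ be the least power of two with $R\ge20/\varepsilon$, and put

$$L=C\log^3(mn),\qquad s=LR,\qquad N=LR^2 .$$

*The sketch.* All users share a hash function $h:I\to[0,1]$. Each user also has $(K+1)\Delta$ hash functions $I\to[0,1]$ of her own, called *ports*. The decoder can evaluate all these functions. With $x_i=u_i/\|u\|$, user $u$ stores $\|u\|^2$ and keeps the record of item $i$ if

$$h(i)\le Nx_i^2\quad\text{and}\quad h(i)\,g(i)\le sx_i^2\ \text{ for some port }g\text{ of }u.\tag{3}$$

Each $x_i$ only decreases after its record arrives, so a discarded record never qualifies again. For one port, (3) holds with probability at most

$$\int_0^{Nx_i^2}\min\{1,sx_i^2/h\}\,dh=sx_i^2(1+\ln R).$$

Since $\sum_ix_i^2=1$, Chernoff bounds show that whp every sketch has $\tilde O(\Delta R)$ records at all times. We declare failure on overflow. The first test of (3) alone defines a uniform sketch with $O(N)$ records whp, and the decoder can apply the second test to it.

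*Two nonnegative sums.* Fix an arc $(u,v)$ of probability $p$ between users who have records. Let $x,y$ be their normalized vectors. For an item $i$ rated by either user, write $a=\max(x_i,y_i)$, $b=\min(x_i,y_i)$ and $\Omega=\Omega_{uv}(i)$. Call the user attaining $a$ *heavy*, breaking ties in favor of $u$. Then $\sum_ia^2\le2$, and

$$p=\sum_iab\,\Omega,\qquad 1-p=\sum_i\Big(ab(1-\Omega)+\int_b^a(a-z)\,dz\Big).\tag{4}$$

For $\ell=1,\dots,\log_2R$ put $z_\ell=a2^{-\ell}$ and

$$
\begin{aligned}
c^+_{i\ell}&=ab\,\Omega\,\mathbf 1[z_\ell<b\le2z_\ell],\\
c^-_{i\ell}&=ab(1-\Omega)\,\mathbf 1[z_\ell<b\le2z_\ell]+\int_{z_\ell}^{2z_\ell}(a-z)\mathbf 1[z>b]\,dz .
\end{aligned}
$$

Both lie in $[0,3az_\ell]$. If $b>a/R$, their sums over $\ell$ equal the two summands in (4). Otherwise each sum falls short by at most $ab+a(a/R-b)=a^2/R$. Therefore

$$p-\tfrac2R\le\sum_{i,\ell} c^+_{i\ell}\le p,\qquad 1-p-\tfrac2R\le\sum_{i,\ell} c^-_{i\ell}\le1-p.\tag{5}$$

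*The estimators.* Choose one port of $u$ and one of $v$. For item $i$, let $g$ be the chosen port of the heavy user and $g'$ the other one. Put

$$\eta=\min\{1,Nz_\ell^2\},\qquad \pi=\min\{1,sa^2/\eta\},\qquad \pi'=\min\{1,sz_\ell^2/\eta\}.$$

Let $\mathcal E_{i\ell}$ be the event that $h(i)\le\eta$, $g(i)\le\pi$ and $g'(i)\le\pi'$. Define

$$Z^\pm=\sum_{i,\ell}\frac{c^\pm_{i\ell}\,\mathbf 1[\mathcal E_{i\ell}]}{\eta\pi\pi'},\qquad
\mu^\pm=\mathbb E[Z^\pm\mid h]=\sum_{i,\ell}\frac{c^\pm_{i\ell}\,\mathbf 1[h(i)\le\eta]}{\eta}.$$

The decoder can compute $Z^\pm$. On $\mathcal E_{i\ell}$ the heavy user keeps $i$, and the other user keeps it whenever $b\ge z_\ell$. If both users kept $i$, everything about the item is known. If only one did, the decoder tests the three inequalities as though that user were heavy. When they hold, the absence of the other record proves that its normalized rating is below $z_\ell$. This confirms who is heavy and determines $c^\pm_{i\ell}$.

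*The shared error is small.* A nonconstant term of $\mu^\pm$ has $\eta=Nz_\ell^2$. Its value is at most $3\cdot2^\ell/N$, and its standard deviation is at most $3a/\sqrt N$. So the nonconstant terms of one item sum to at most $6/(LR)$. Items are independent, and the total variance is at most $18\log_2^2R/(LR^2)$. By Bernstein's inequality, whp for all arcs,

$$\Big|\mu^\pm-\sum_{i,\ell} c^\pm_{i\ell}\Big|\le1/R.\tag{6}$$

*The private error is bounded.* Fix $h$ satisfying (6). A term of $Z^\pm$ with $\pi'=1$ is now constant, since $\pi\ge\pi'$. Any other term has $\eta\pi'=sz_\ell^2$ and is at most

$$\frac{3\cdot2^\ell}{s}\max\Big\{1,\frac{N4^{-\ell}}s\Big\}\le\frac{3\cdot2^\ell}s+\frac{3N2^{-\ell}}{s^2}.$$

These bounds sum over $\ell$ to at most $9/L$. As $\mu^\pm\le2$, Bernstein's inequality gives

$$\Pr\big[\,|Z^\pm-\mu^\pm|>t\mid h\big]\le2\exp\big(-Lt^2/(36+6t)\big).\tag{7}$$

*The coins.* Give each arc $K+1$ pairs of ports, using no port twice. Compute $Z^+$ with the first pair.

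- If $Z^+\le1/2$, then whp $\mu^+\le0.6$. For each remaining pair, compute its $Z^+$ and toss a coin of bias $\min\{1,Z^+\}$.
- Otherwise whp $\mu^+\ge0.4$, so $\mu^-\le0.7$ by (5) and (6). For each remaining pair, compute its $Z^-$ and toss a coin of bias $1-\min\{1,Z^-\}$.

Condition on $h$ and on all first pairs. The coins are then independent, and those of arc $e$ have a common bias $p'_e$. Integrating (7) over $t\ge0.3$ shows that truncation at 1 changes the mean by $e^{-\Omega(L)}\le1/R$. With (5) and (6) this gives $|p'_e-p_e|\le4/R\le\varepsilon$. Lemma 1 now yields the solution.

*Smaller $\varepsilon$.* Run the algorithm with accuracy $\varepsilon_0=\gamma/(m\Delta)$. Let $q=\min(p,p')$, and couple the live arcs of $q$ and $p$ monotonically. A user reached from $S$ under $p$ but not under $q$ is reached by a $q$-live path from the head of an arc that is live only under $p$. The set reachable from that head does not depend on the arc itself. Hence

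$$0\le\sigma_p(S)-\sigma_q(S)\le\varepsilon_0|E|\,\mathrm{OPT}_1(q)\le\gamma\,\mathrm{OPT}_k(p)/2 .$$

The same bounds hold for $\sigma_{p'}(S)-\sigma_q(S)$. So the output is a $(1-1/e-2\gamma,0)$-solution, and we rescale $\gamma$. ∎

### Jaccard Similarity

For Jaccard similarity the cost of the degree can be made additive. Each user keeps a random subset of many min-wise samples, in the manner of birthday-paradox protocols. The difficulty is that the samples available to two arcs with a common end are dependent.

The next lemma removes this dependence. Its sequential exposure is in the spirit of Liggett et al. (T. Liggett, R. Schonmann, A. Stacey. Domination by product measures. Ann. Probab. 1997) and Riordan (Random cliques in random graphs and sharp thresholds for F-factors. Random Struct. Algorithms 2022).

**Lemma 2.** *Let $q>0$, $0<\xi<1/2$ and*

$$32q\Delta+8\sqrt{q\log_2(m/\xi)}\le\rho<1 .$$

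*Let $W$ contain each user independently with probability $\rho$. Given $W$ and $G$, one can select, in time polynomial in $m$, $1/\rho$ and $1/\xi$, a random set $F$ of arcs with both ends in $W$ that has the following property. Averaged over $W$, the law of $F$ is within total variation distance $2\xi$ of including each arc of $G$ independently with probability $q$.*

*Proof.* Put $\theta=2q/\rho^2$. Then $\theta\le1/32$ and $\theta\rho\Delta\le1/16$. We first ignore running time.

Decide the arcs one by one, and let $Z$ be the set of ends of the arcs accepted so far. If some user is joined to $Z$ by more than $1/(8\theta)$ arcs, *give up* and decide all remaining arcs by fresh coins of bias $q$. Otherwise let $e=(u,v)$ be the next arc. Let $\pi_e$ be the probability that $u,v\in W$, conditioned only on the earlier decisions. If $u,v\in W$, accept $e$ with probability $\theta_e=q/\pi_e$. If not, reject it.

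We show by induction that $\pi_e\ge\rho^2/2$, so that $\theta_e\le\theta$. Given the earlier decisions, the law of $W$ is the product measure reweighted by

$$\mathbf 1[Z\subseteq W]\prod_{f\text{ rejected}}\big(1-\theta_f\mathbf 1[f\subseteq W]\big).\tag{8}$$

Let $\Phi\le1$ be the product of the factors of the rejected arcs that meet $u$ or $v$. Let $\nu$ be the law obtained by omitting these factors. Under $\nu$, the event $u,v\in W$ has probability at least $\rho^2$ and is independent of the other users. Each user outside $Z$ lies in $W$ with probability at most $\rho$, since the product in (8) is decreasing in $W$.

Given $u,v\in W$, the expected number of arcs other than $e$ that meet $u$ or $v$ and lie inside $W$ is therefore at most $1+2\Delta\rho+2/(8\theta)$. The three terms count the reverse of $e$, arcs to users outside $Z$, and arcs to $Z$. Thus

$$\pi_e=\frac{\mathbb E_\nu[\Phi\,\mathbf 1[u,v\in W]]}{\mathbb E_\nu\Phi}\ge\rho^2\Big(1-\frac1{32}-\frac18-\frac14\Big)\ge\frac{\rho^2}2 .$$

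Each arc is accepted with conditional probability exactly $q$, so the decisions are independent.

If we give up, then for some user, more than $t=1/(32\theta)$ of the at most $\Delta^2$ arcs meeting her neighbors were accepted. Here

$$t=\rho^2/(64q)\ge\max\{16q\Delta^2,\ \log_2(m/\xi)\}.$$

A binomial variable of mean at most $t/6$ reaches $t$ with probability at most $2^{-t}$. So we give up with probability at most $\xi$, and in that case we output $\emptyset$.

For the running time, we sample from (8) by resampling one random user outside $Z$ at a time. An update includes the user with probability $\rho\Psi/(\rho\Psi+1-\rho)\le\rho$, where $\Psi$ is the product of $1-\theta_f$ over the rejected arcs joining her to $W$. One arc changes this probability by at most $\theta\rho$.

Since $\Delta\theta\rho\le1/16$, two optimally coupled copies of the chain contract in expected Hamming distance by a factor $1-\Omega(1/m)$ per step. This is the path coupling argument of Bubley and Dyer (FOCS 1997). Polynomially many steps and samples therefore give an estimate $\hat\pi_e$ with any inverse-polynomial error and failure probability.

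Use $\theta_e=\min\{\theta,q/\hat\pi_e\}$. The estimates do not look at $W$, so (8) remains exact when we also condition on them. With enough precision, the conditional law of each decision changes by at most $\xi/|E|$. This adds at most $\xi$ in total variation. ∎

**Theorem 2.** *For $J_\Omega$ and any $\varepsilon\in[0,1]$, there is a one-pass per-user sketch of size $\tilde O(\Delta+\lambda)$ from which a $(1-1/e-\gamma,\varepsilon)$-solution is computed whp in polynomial time. A uniform sketch of size $\tilde O(\lambda^2)$ also suffices.*

*Proof.* Put $q=1/\lambda^2$, $N=\lceil4K\lambda^2\rceil$, $\xi=(mn)^{-C}$ and $\rho=32q\Delta+8\sqrt{q\log_2(m/\xi)}$.

As in Ahmed et al., write the ratings in unary, so that $u$ becomes the set $\{(i,l):1\le l\le u_i\}$. Take shared hash functions $h_1,\dots,h_N$ on such pairs. For $e=(u,v)$, let $\phi_{ej}=1$ if both users have the same minimizer $(i,l)$ under $h_j$ and $\Omega_{uv}(i)=1$. Otherwise let $\phi_{ej}=0$. Then $\mathbb E\phi_{ej}=p_e$, and different indices $j$ are independent.

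Each user subscribes to each index independently with probability $\rho$. For those indices she keeps the minimizer and its record. Whp this takes $O(\rho N)=\tilde O(\Delta+\lambda)$ records.

Apply Lemma 2 to the subscribers of each index $j$, obtaining a set $F_j$. The decoder knows $\phi_{ej}$ for every $e\in F_j$. If $\rho\ge1$, or if a uniform sketch is wanted, all users keep all $N$ indices and the decoder draws the $F_j$ directly. At a cost of $2N\xi$ in probability, we may assume that the events $e\in F_j$ are independent and have probability $q$. They are also independent of $h_1,\dots,h_N$.

*Case $\lambda=\sqrt{m\Delta}$.* Here $q|E|\le1/2$, so $\Pr[F_j=\{e\}]\ge q/2$. Whp every arc is the only member of at least $K$ of the sets $F_j$. The corresponding bits $\phi_{ej}$ use distinct hash functions. They are therefore independent coins of bias exactly $p_e$.

*Case $\lambda=1/\varepsilon$.* Let $p'_e=\frac1N\sum_j\phi_{ej}$. The relative entropy between coins of biases $x$ and $y$ is at least $(\sqrt x-\sqrt y)^2$. The Chernoff bound thus gives $|\sqrt{p'_e}-\sqrt{p_e}|\le\varepsilon$, except with probability $2e^{-N\varepsilon^2}$.

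The sets $T_e=\{j:e\in F_j\}$ are independent, are uniform given their sizes, and whp have at least $K$ elements. For each arc, draw $K$ independent uniform indices, and replace their distinct values by random distinct members of $T_e$. By symmetry the resulting indices are again independent and uniform, jointly over all arcs. Given $h_1,\dots,h_N$, their bits $\phi_{ej}$ are independent coins of bias $p'_e$.

In both cases Lemma 1 completes the proof. ∎

### Lower Bounds

Fix $\alpha\in(0,1]$. Constants in this section may depend on $\alpha$. We assume

$$3\le\Delta\le\min\{m,1/\varepsilon\},\qquad\lambda\ge\lambda_0(\alpha),\qquad n\ge\lambda^3,\tag{9}$$

where $\lambda_0(\alpha)$ is sufficiently large. Then $\Delta\le\lambda\le m^2$, so $m$ is large too. Raising $\varepsilon$ to $1/\lambda$ only makes the task easier, so we take $\varepsilon=1/\lambda$. In all instances $k=1$, every rating is 1, every timestamp is 0, and $\Omega\equiv1$. Put

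$$T=\lceil73/\alpha\rceil^2,\qquad c=10^{-4}T^{-2},\qquad w=\lceil c\Delta\rceil\le\Delta-1 .$$

A *bridge* consists of two sets $A,B$ of at most $M\le\lambda^2$ users each, together with arcs from $A$ to $B$, at most $w$ at any user. There are two disjoint nonempty sets $I_A,I_B$ of padding items. Each user of $A$ rates all of $I_A$ and at most $|I_A|$ items that are not padding. The same holds for $B$ with $I_B$. The bridge is *closed* if $\sum_ep_e^+\le1/T$ and *open* if $\sum_ep_e^-\ge1$, where the sums run over its arcs.

The network of FIG. 2 contains $T$ copies of the bridge, all with the same ratings, and the following balanced binary trees.

- The *source* is an out-tree with one leaf for each copied $A$-user, and an arc from that leaf to that user. Its users rate exactly $I_A$.
- Each copy has an in-tree with one leaf for each $B$-user, and an arc from that user to that leaf. Its root has an arc to the root of an out-tree of $TM$ users, the *audience*. All these tree users rate exactly $I_B$.
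- The *decoy* is a separate out-tree of $T^{3/2}M$ users who rate exactly $I_B$.

The network has at most $3T^2M$ users and degree at most $\Delta$. Any further users are isolated.

**Lemma 3.** *If the bridge is closed, every $(\alpha,\varepsilon)$-solution is a user of the decoy. If it is open, none is.*

*Proof.* Tree arcs have $p^-\ge1-2\varepsilon$, and a path contains $O(\log\lambda)$ of them. So under $p^-$, all tree arcs of a given path are live with probability at least $1/2$. Arcs into $A$ and out of $B$ have $p\ge1/2$ because of the padding, and hence $p^-\ge1/3$.

Suppose the bridge is closed. Under $p^+$, each copy has a live bridge arc with probability at most $1/T$. The source and the copies of $A$ contain at most $3TM$ users. At most $2TM$ users lie beyond the arcs of any one bridge. So a seed outside the decoy has spread at most $5TM$. Under $p^-$, the root of the decoy has spread at least $T^{3/2}M/2>5TM/\alpha$.

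Suppose the bridge is open, and lower its probabilities $p_e^-$ until they sum to 1. Fix a copy and reveal all arcs outside the bridges. Let $Y\le1$ be the total probability of the bridge arcs whose tail is reached from the source root and whose head reaches the root of the in-tree. Then $\mathbb EY\ge1/18$.

The source root therefore reaches the root of the in-tree with probability at least $\mathbb E[1-e^{-Y}]\ge\mathbb EY/2\ge1/36$. Summing over the $T$ audiences gives $\mathrm{OPT}_1(p^-)\ge T^2M/72$. This exceeds $T^{3/2}M/\alpha$. ∎

We use the standard lower bound for the index problem (I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. Comput. Complexity 1999). If one message from Alice lets Bob recover any one chosen bit of her $d$-bit string with probability $2/3$, then it has $\Omega(d)$ bits, even with shared randomness.

**Theorem 3.** *Assume (9), and consider algorithms that return an $(\alpha,\varepsilon)$-solution with probability $2/3$.*

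*(a) For either measure, a uniform sketch needs $\Omega(\lambda^2)$ bits per user.*

*(b) For cosine similarity, every one-pass algorithm needs $\Omega(m\Delta\lambda)$ bits in total.*

*Proof.* Let $\Lambda=\lambda$ for cosine and $\Lambda=\lambda^2$ for Jaccard. Then $\Delta\le\Lambda\le m\Delta$, and an arc with $p=0$ has $p^+=1/\Lambda$.

Take $|A|=a=\lceil c\Lambda/\Delta\rceil$ and $|B|=M=\max\{a,w\}\le cm+1$. The network then has at most $m/2$ users. Join the $j$-th user of $A$ to users $j+1,\dots,j+w$ of $B$, modulo $M$. The number $D=aw$ of bridge arcs lies between $c^2\Lambda$ and $4c\Lambda$.

Let $d=\lfloor D^2/16\rfloor$ for cosine and $d=\lfloor D/12\rfloor$ for Jaccard. In both cases $d=\Theta(\lambda^2)$. Take $|I_A|=d$ and $|I_B|=1$. Given $X\in\{0,1\}^d$ and an index $i^*$, let every user of $A$ also rate the $d$ items $(i,X_i)$. Let every user of $B$ also rate the item $(i^*,1)$.

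If $X_{i^*}=0$, then $\sum_e p_e^+=D/\Lambda\le1/T$, so the bridge is closed. If $X_{i^*}=1$, each bridge arc has cosine $1/(2\sqrt d)\ge2/D$, or Jaccard similarity $1/(2d+1)\ge4/D$. Since $D\le\Lambda$, this gives $p_e^-\ge1/D$ in both cases, so the bridge is open. By Lemma 3, a solution reveals $X_{i^*}$.

(a) All copies of the $A$-users have the same uniform sketch. Alice sends it to Bob, who computes all other sketches himself. The sketch therefore has $\Omega(d)$ bits.

(b) Alice holds $\lfloor m/(2Ta)\rfloor$ strings and gives each to its own group of $Ta$ users. She streams their records and sends the memory state. Bob chooses a group and an index. He streams the records of the rest of the network on fresh users, and discloses the network in which the chosen group forms the copies of $A$. The state therefore has $\Omega(md/a)=\Omega(mDw)=\Omega(m\Delta\lambda)$ bits. ∎

### Disjointness along a Hidden Matching

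For Jaccard similarity, the argument of part (b) gives only $\Omega(\Delta)$ bits per user. To obtain more, we hide which users will be compared, as in the hidden matching problem (D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, R. de Wolf. STOC 2007). We also condition on auxiliary variables, as in the information-theoretic proof for disjointness (Z. Bar-Yossef, T. Jayram, R. Kumar, D. Sivakumar. JCSS 2004).

One obstacle remains. Disjoint sets are correlated, so two users could use their own data to coordinate their samples. Bavarian et al. (M. Bavarian, D. Gavinsky, T. Ito. On the role of shared randomness in simultaneous communication. arXiv:1508.06395) bound such coordination by hypercontractivity. We use the following version for sparse sets.

**Lemma 4.** *Let $0<\kappa\le1/16$. Let the pairs $(P_i,Q_i)$ be independent, and equal to $(1,0)$, $(0,1)$, $(0,0)$ with probabilities $\kappa,\kappa,1-2\kappa$. For functions $f,g$ with values in $[0,1]$,*

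$$\mathbb E[f(P)g(Q)]\le\big(\mathbb Ef(P)\cdot\mathbb Eg(Q)\big)^{1-8\kappa}.$$

*Proof.* Let $1/q=1-8\kappa$. It suffices to prove $\mathbb E[fg]\le\|f\|_q\|g\|_q$ for all nonnegative $f,g$. This inequality extends from one coordinate to many, by conditioning on one coordinate and applying induction to the rest.

For one coordinate, normalize $\mathbb Ef=\mathbb Eg=1$, and write $f(1)=1+a$ and $g(1)=1+b$. Direct calculation gives

$$\mathbb E[fg]=1-ab\,\kappa^2/(1-\kappa)^2 .$$

Both norms are at least 1, so by symmetry we may assume $a>0>b\ge-1$. Let $\chi(x)=x\ln x-x+1$. Since $\chi''(x)=1/x$, we have $\chi(x)\ge(x-1)^2/(2\max\{1,x\})$. Jensen's inequality for the measure with density $f$ gives

$$\ln\|f\|_q\ge(1-1/q)\,\mathbb E[f\ln f]\ge8\kappa^2\chi(1+a),$$

and likewise for $g$. Treating $a\le1$ and $a>1$ separately shows that $a^2/(2+2a)+b^2/2\ge a|b|/4$. Hence $\ln(\|f\|_q\|g\|_q)\ge2\kappa^2a|b|\ge\ln\mathbb E[fg]$. ∎

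Let $t\ge100$ and $\kappa=1/(8\ln t)$. Draw a bit $z$, an index $i^*\in[d]$ and a permutation $\pi$ of $[t]$, uniformly and independently. Then generate $X_j,Y_{\pi(j)}\in\{0,1\}^d$, independently for each $j$, as follows.

- For $i\ne i^*$, draw *masks* $(P_{j,i},Q_{\pi(j),i})$ as in Lemma 4. Multiply them by independent fair bits to obtain $X_{j,i}$ and $Y_{\pi(j),i}$.
- Let $X_{j,i^*}$ be a fair bit. Let $Y_{\pi(j),i^*}$ equal it if $z=1$, and equal its complement if $z=0$.

There are $2t$ players, each of whom sees one string and sends a $b$-bit message. A referee sees $\pi$ and the messages.

**Lemma 5.** *If $b\le\kappa d/(2\cdot10^5\sqrt t)$, the referee guesses $z$ with probability at most $0.55$, even with shared randomness.*

*Proof.* Fix the randomness of the protocol. Give the referee $i^*$ and all masks as well. These are independent of $z$.

Condition on $i^*=i$, on $\pi$ and on the masks. For a message $\mu$ of the holder of $X_j$, let $x(\mu)$ be the conditional expectation of $(-1)^{X_{j,i}}$ given that message. Put $f_{ji}(P_j)=\mathbb E[x(\mu)^2]\in[0,1]$. This depends on the conditioning only through $i$ and $P_j$. Define $y(\nu)$ and $g_{li}(Q_l)$ in the same way for the message $\nu$ of the holder of $Y_l$.

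Given also $z$, the matched pairs are independent. By Bayes' rule the messages of one pair have the law

$$\Pr[\mu]\Pr[\nu]\,\big(1\pm x(\mu)y(\nu)\big),$$

with the sign determined by $z$. Its $\chi^2$-divergence from the product law is $f_{ji}\,g_{\pi(j)i}$, which also bounds its relative entropy. For either value of $z$, the relative entropy of all messages from the product law is thus at most

$$\Xi=\sum_jf_{ji}(P_j)\,g_{\pi(j)i}(Q_{\pi(j)}).$$

By Pinsker's inequality, the laws for $z=0$ and $z=1$ are within total variation distance $\sqrt{2\Xi}$.

We next bound the means of the $f_{ji}$. Let $P$ have $d$ independent bits of bias $\kappa$, let $X$ be $P$ multiplied by fair bits, and let $\mu$ be player $j$'s message on $X$. Given $P$, the bits of $X$ are independent. Given $P_i=1$, the string $X$ has the law of $X_j$ for $i^*=i$. Measuring information in nats and using Pinsker's inequality again,

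$$b\ge I(X;\mu\mid P)\ge\sum_iI(X_i;\mu\mid P)\ge\frac\kappa2\sum_i\mathbb Ef_{ji}.$$

So $\mathbb Ef_{ji}$ averages at most $10^{-5}/\sqrt t$ over $i$, and the same holds for $\mathbb Eg_{li}$. By Markov's inequality, for all but 2% of the indices $i$, both $\frac1t\sum_j\mathbb Ef_{ji}$ and $\frac1t\sum_l\mathbb Eg_{li}$ are at most $10^{-3}/\sqrt t$.

For such an $i$, average over the masks and over $\pi$. Lemma 4 and concavity give

$$\mathbb E\,\Xi\le\frac1t\sum_{j,l}\big(\mathbb Ef_{ji}\,\mathbb Eg_{li}\big)^{1-8\kappa}\le t\,(10^{-6}/t)^{1-8\kappa}\le e\cdot10^{-3},$$

because $t^{8\kappa}=e$ and $8\kappa\le1/2$. The average total variation distance is at most $0.02+\sqrt{2e\cdot10^{-3}}<0.1$, which proves the lemma. ∎

**Theorem 4.** *Assume (9). For Jaccard similarity, every per-user sketch that yields an $(\alpha,\varepsilon)$-solution with probability $2/3$ has size $\Omega(\lambda)$.*

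*Proof.* Let $t=100\lceil c\lambda^2/\Delta^2\rceil$. Let $A$ and $B$ consist of groups $A_1,\dots,A_t$ and $B_1,\dots,B_t$ of $w$ users each. Join every user of $A_j$ to every user of $B_{\pi(j)}$. Since $\Delta^2\le\lambda^2\le m\Delta$, the side size $M=tw$ and the number of arcs $D=tw^2$ satisfy

$$M\le400cm,\qquad c^3\lambda^2\le D\le700c\lambda^2 .$$

In particular, $M\le\lambda^2$ and the network has at most $m$ users.

Put $r=\lfloor D/64\rfloor$, $d=\lceil r/\kappa\rceil$ and $|I_A|=|I_B|=r$. Draw the strings of Lemma 5 and read them as sets of items. Besides their padding, the users of $A_j$ rate $X_j$ and the users of $B_l$ rate $Y_l$.

Each set has expected size at most $r/2+1$. By Chernoff bounds, with probability at least $0.99$ all sets have size at most $r$, and at least $t/4$ of the $X_j$ contain $i^*$. Assume this event.

If $z=0$, matched sets are disjoint. Then $\sum_e p_e^+=D/\lambda^2\le1/T$, so the bridge is closed. If $z=1$, at least $D/4$ arcs have similarity at least $1/(4r)\ge16/D$. Since $\varepsilon\le1/\sqrt D$, these arcs have $p_e^-\ge9/D$, so the bridge is open.

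Suppose the sketches have $s$ bits. Each player sends the $Tw$ sketches of the copies of her group, and the referee computes the remaining sketches. By Lemma 3 he finds $z$ with probability at least $0.99\cdot2/3>0.55$. Lemma 5 gives $Tws>r/(2\cdot10^5\sqrt t)$. Hence

$$s=\Omega\big(D/(w\sqrt t)\big)=\Omega(\sqrt D)=\Omega(\lambda).\qquad∎$$

Theorems 1–4 together give the following.

**Corollary 1.** *Assume (9), and fix a ratio $0<\alpha<1-1/e$. The optimal size of a per-user sketch for $(\alpha,\varepsilon)$-solutions is $\tilde\Theta(\Delta\lambda)$ for cosine similarity and $\tilde\Theta(\lambda)$ for Jaccard similarity. For uniform sketches it is $\tilde\Theta(\lambda^2)$ in both cases.*

For example, take bounded degree, the Jaccard probabilities of STRIP, and $\varepsilon=0$. A constant-factor approximation then costs $\tilde\Theta(\sqrt m)$ bits per user, while uniform sketches need $\Omega(m)$.

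### Limitations

The bounds are worst-case and asymptotic. We have not optimized the logarithmic factors or run experiments. Pearson correlation is not covered, because the proof of Theorem 1 needs nonnegative terms.

Theorem 4 concerns per-user sketches and the square-root notion of accuracy. The optimal space for Jaccard similarity remains open for general one-pass algorithms, and for purely additive accuracy.

## CLAIMS

With ideal hash functions, no deletions, and a network of degree at most Δ disclosed after the stream, we have proved the following.

1. A $(1-1/e-\gamma,\varepsilon)$-solution can be found in polynomial time from one-pass sketches of size $\tilde O(\Delta\min\{1/\varepsilon,m\Delta\})$ for $\cos_\Omega$, and of size $\tilde O(\Delta+\min\{1/\varepsilon,\sqrt{m\Delta}\})$ for $J_\Omega$.

2. Under (9), both sizes are optimal up to logarithmic factors among per-user sketches. The cosine bound is also optimal, in total memory, among all one-pass algorithms.

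3. Under (9) and at bounded degree, uniform sketches need the square of these sizes, up to logarithmic factors, for any constant approximation ratio.
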